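# Quantized Dominant-Strategy Mechanisms In and Beyond Polymatroid Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vickrey-Clarke-Groves (VCG) mechanism is efficient and has dominant strategies, but its bids and payments are real numbers. We ask what is lost if only finitely many bits can be exchanged and dominant strategies must hold exactly. We consider indivisible units of several resources, and two or more agents with bounded, real-valued, separable concave utilities.

We first show that deterministic mechanisms can make the loss arbitrarily small if and only if the capacity region is an integral polymatroid. Our main result determines the worst case over all regions. For $N$ agents we construct a network, with exponentially many routes, in which every dominant-strategy mechanism with countably many possible payments obtains at most a $1/N+\epsilon$ fraction of the optimal welfare. This holds for any finite amount of communication, under a known independent prior, and for randomizations over such mechanisms. Serving a single agent matches the bound. The same result holds for combinatorial auctions with real-valued monotone valuations. In contrast, for divisible resources with a convex, down-closed capacity region and Lipschitz concave utilities, finitely many bits always suffice for near efficiency.

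## 1 Introduction

A network that allocates resources to self-interested agents must give them a reason to report their utilities, and must carry those reports over finite channels. The VCG mechanism [1–3] solves the first problem with dominant strategies, but ignores the second. Mechanisms with scalar bids [4, 5] shorten the reports, at the cost of relying on Nash equilibria.

Ge and Berry [6] instead quantize VCG. They divide a polymatroid-constrained resource into units and run VCG on the units, which preserves dominant strategy incentive compatibility (DSIC). To reach a finite number of bits they also round the bids, after which their mechanism has only $\epsilon$-dominant strategies. This raises two questions. Must exact dominance be given up when bids are finite? Is the polymatroid structure a convenience, or is it necessary?

We answer both. Our contributions are the following.

- For indivisible units and separable concave utilities over several resources, exactly DSIC deterministic mechanisms with finite messages approach full efficiency **if and only if** the capacity region is an integral polymatroid (Theorems 1 and 2).
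- Over general regions, the worst-case efficiency of DSIC mechanisms with countably many possible payments is $1/N$ (Theorem 3 and Proposition 2). On our instance, with real values in $[0,1]$, VCG obtains welfare close to $N$, while these mechanisms obtain at most $1+\epsilon$. The bound also holds for combinatorial auctions with $O(N^3\log(N/\epsilon))$ items.
- When values have $b$ bits of precision, beating this bound deterministically takes $b/4-O(N\log(N/\epsilon))$ bits of communication. Without incentive constraints, the number of bits needed for near efficiency does not depend on $b$ (Corollary 1).
- For divisible resources with a convex, down-closed region and Lipschitz concave utilities, the obstruction disappears (Theorem 4).

Blumrosen, Nisan and Segal [7] and Blumrosen and Feldman [8] study exact dominant strategies with finite messages for one-dimensional types. Theorem 1 combines the priority rule of [7] with the greedy algorithm, and is related to the ascending auction of [9]. The converse in Theorem 2 is a local rigidity argument in the spirit of Roberts [10]. Without money, Gibbard [11] showed that finite strategy sets severely restrict dominant-strategy game forms.

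The results closest to Theorem 3 are communication lower bounds for combinatorial auctions. Nisan [12] and Nisan and Segal [13] show that beating the grand-bundle auction can take exponential communication, even without incentives. Constant-factor separations between truthful and non-truthful protocols are proved in [14, 15], using the taxation framework of [16]. Polynomial lower bounds for deterministic protocols with dominant strategies in the extensive form appear in [17, 18]. These bounds concern subexponential communication, and do not exclude near efficiency when more is allowed. Numerical precision and the number of distinct prices are used in [19, 20] to bound the cost of implementing a given allocation rule.

Theorem 3 applies to every allocation rule and every finite amount of communication, and needs only ex post incentive compatibility. To our knowledge it is the first tight bound of this kind. It does rely on high-precision values, and gives no superpolynomial bound when values have polynomially many bits.

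Sect. 2 gives the model. Sect. 3 proves the characterization. Sect. 4 proves the worst-case bound and discusses its scope. Sect. 5 concludes.

*Notations:* We write $[K]=\{1,\dots,K\}$, $z^+=\max(z,0)$, and $e_k$ for a unit vector. For $x\in\mathbb N^K$, $|x|$ is the sum of its entries. For a set, $|\cdot|$ is cardinality or Lebesgue measure. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 2 Model and Background

### 2.1 Capacity Regions and Polymatroids

There are $K$ resources, such as routes in a network, which are allocated in integer units. A *capacity region* is a finite, nonempty, down-closed set $F\subseteq\mathbb N^K$. Let $M=\max_{x\in F}|x|$.

**Definition 1.** $F$ is an *integral polymatroid* if, whenever $x,y\in F$ and $|y|>|x|$, there is a $k$ with $y_k>x_k$ and $x+e_k\in F$.

This is equivalent to the description by a submodular rank function [21]. A failure of the definition can always be localized.

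**Lemma 1.** *If $F$ is not an integral polymatroid, there are $z\in\mathbb N^K$ and resources $i,j,k$, with $i\notin\{j,k\}$ and possibly $j=k$, such that*
$$z+e_i\in F,\quad z+e_j+e_k\in F,\quad z+e_i+e_j\notin F,\quad z+e_i+e_k\notin F.$$

*Proof.* Take a violating pair $x,y$ that minimizes $\sum_l(x_l-y_l)^+$. Since $F$ is down-closed, $x_i>y_i$ for some $i$. Let $z=x-e_i$. By minimality we can augment $z$ twice toward $y$, obtaining $z+e_j+e_k\in F$. Here $j,k\ne i$, $y_j>x_j$ and $y_k>x_k$. Hence $x+e_j$ and $x+e_k$ are not in $F$. ∎

### 2.2 Social Welfare Maximization Problem

There are $N\ge2$ agents. An allocation gives agent $n$ a bundle $x_n\in\mathbb N^K$, with $\sum_nx_n\in F$. Payoffs are quasilinear, and agent $n$ has private utility
$$u_n(x_n)=\sum_{k=1}^K\sum_{l=1}^{x_{nk}}v_{nkl},\qquad 1\ge v_{nk1}\ge\dots\ge v_{nkM}\ge0 .$$
The marginal values are real numbers. An agent may value several resources; in [6] each agent values one. The welfare is $\sum_nu_n(x_n)$, and its maximum is denoted by OPT. The *loss* of a mechanism is the supremum, over utility profiles, of OPT minus its welfare.

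### 2.3 Quantized Mechanisms

A *mechanism* is a deterministic measurable map from utility profiles to allocations and payments. It is DSIC if truthful reporting is optimal for each agent, whatever the others report.

**Definition 2.** A mechanism is *quantized* if it depends on each agent's utility only through a message from a finite set. It is *discretely priced* if its payments lie in a countable set.

Quantized mechanisms are discretely priced, as are mechanisms with rational payments. Consider also any interactive protocol that halts after finitely many bits on each input, with the transcript determining the payments. If its prescribed strategies form an ex post equilibrium, it induces a discretely priced DSIC mechanism.

We use the taxation principle. In a DSIC mechanism, the other agents' reports determine a menu of priced bundles, and the agent receives one that maximizes her payoff. Our impossibility results assume neither individual rationality nor nonnegative payments.

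## 3 Quantizing VCG with Exact Dominant Strategies

**Example 1.** Two unit-capacity links in series carry one long route and two short routes. Both agents want the long route, and each also wants a different short route. Three allocations can then be nearly tied: agent 1 gets the long route, agent 2 gets it, or each gets her short route. Each agent receives a different bundle in each of the three.

We will see that such a three-way tie cannot be resolved nearly efficiently with discrete prices. We first show that polymatroids cause no difficulty.

### 3.1 A Mechanism for Polymatroids

Fix a monetary unit $\delta>0$, and call a triple $(n,k,l)$ a *unit* of agent $n$. The mechanism is as follows.

- Agent $n$ reports $b_{nkl}=\lfloor v_{nkl}/\delta\rfloor$ for each of her units. She also ranks her units by decreasing true value, breaking ties by $(k,l)$. Only messages generated by some utility are allowed.
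- All units are sorted by decreasing $b$, then by increasing agent index, then by their owner's ranking. They are accepted greedily subject to $F$, giving an allocation $x^*$.
- For agent $n$, a unit of agent $j\ne n$ has weight $\delta(b+1)$ if $j<n$, and weight $\delta b$ if $j>n$. Let $W_{-n}(x)$ be the total weight of the other agents' units in $x$. Agent $n$ pays $\max_xW_{-n}(x)-W_{-n}(x^*)$.

**Theorem 1.** *If $F$ is an integral polymatroid, this quantized mechanism is DSIC and individually rational, has nonnegative payments, and has loss at most $M\delta$.*

*Proof.* The sets of units whose resource counts lie in $F$ form a matroid. So the greedy algorithm maximizes every nonnegative weight function that is nonincreasing along its order [21]. For each $(n,k)$ it accepts an initial segment of units.

Let agent $n$ be truthful, and weight her own units by their true values. Among units with bid $b$, those of earlier agents have weight $\delta(b+1)$, hers lie in $[\delta b,\delta(b+1))$ and are in decreasing order, and those of later agents have weight $\delta b$. The weights are therefore nonincreasing along the greedy order, and $x^*$ maximizes $u_n+W_{-n}$.

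Under any message, her payoff is $u_n+W_{-n}-\max W_{-n}$ evaluated at some feasible allocation. Truthfulness is thus optimal and gives a nonnegative payoff. Finally, $x^*$ also maximizes the rounded welfare, which is below the true welfare by at most $M\delta$ on every allocation. ∎

When each agent values one resource, the ranking is redundant and the message is a floor bid as in [6]. Changing the tie-breaking and the payments makes that bid exactly dominant.

### 3.2 Polymatroids Are Necessary

**Theorem 2.** *In the model of Sect. 2, the following are equivalent.*

1. *$F$ is an integral polymatroid.*
2. *For every $\epsilon>0$, some quantized DSIC mechanism has loss at most $\epsilon$.*
3. *For every $\epsilon>0$, some discretely priced DSIC mechanism has loss at most $\epsilon$.*

*Proof.* It remains to show that 3 implies 1. Suppose $F$ is not an integral polymatroid, and take $z,i,j,k$ from Lemma 1. Let $r\ge1$ be the largest integer with $z+re_i\in F$, and let $\theta=1/(8r)$. Consider these marginal values, with $|a_n|,|b_n|\le\theta/16$.

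- Agent 1 has value $1$ for each unit of $z$. She has value $2\theta$ for each of the next $r-1$ units of $i$, and $\theta+a_1$ for one more. She has value $(r-\frac12)\theta+b_1$ for one further unit of $j$.
- Agent 2 has value $\theta+a_2$ for one unit of $i$, and $(r-\frac12)\theta+b_2$ for one unit of $k$.

All other marginal values are zero, and we disregard allocated units of value zero. The marginal values other than the ones sum to less than $1/2$.

Three allocations are nearly tied, and each gives $z$ to agent 1. In $\omega_1$ she gets $r$ more units of $i$. In $\omega_2$ she gets $r-1$ of these and agent 2 gets one. In $\omega_3$ the two agents get the extra units of $j$ and $k$. Their welfares exceed $|z|+(2r-1)\theta$ by $a_1$, $a_2$ and $b_1+b_2$, respectively. Extra units of $i$ cannot be combined with extra units of $j$ or $k$, so every other allocation loses more than $\theta/4$.

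Let $\tau=\theta/200$, and suppose a DSIC mechanism has loss $\epsilon<\tau/2$. On these profiles it selects one of the three allocations. Index the ordered pairs $(\omega_2,\omega_3),(\omega_3,\omega_1),(\omega_1,\omega_2)$ by $l=1,2,3$. The perturbations change the agents' utility differences on these pairs by
$$d=(-b_1,\ b_1-a_1,\ a_1),\qquad x=(a_2-b_2,\ b_2,\ -a_2).$$
Each of $d$ and $x$ can be any vector with sum zero and entries at most $\theta/16$ in absolute value. We restrict to $\|x\|_\infty<\tau$.

For every such $x$, agent 1 can obtain each of her three bundles. Their prices define numbers $y_l(x)$, summing to zero, such that she prefers the first member of pair $l$ exactly when $d_l+y_l(x)>0$.

Given $|c|\le2\tau$, choose $d$ with $d_l=-c$ that puts the remaining allocation at least $4\tau$ behind both members of pair $l$. The outcome then lies in that pair, and near efficiency gives $|y_l(x)-x_l|\le\epsilon$. If $y_l(x)<c<y_l(x')$, the outcome is the second member at $x$ and the first at $x'$. Agent 2's incentive constraints then give $x_l\le x_l'$.

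Thus $y_l$ is monotone in $x_l$. Apart from countably many exceptional values $c$, it has a single limit as $x_l\to c$. Given any $c\in(-\tau,\tau)$, choose $x$ with $x_3=c$ and with $x_1,x_2$ not exceptional. Then $y_3=-y_1-y_2$ is continuous at $x$, so $c$ is not exceptional for $y_3$.

It follows that $y_3$ is a continuous function of $x_3$. It is not constant, since $|y_3-x_3|\le\epsilon$. So it takes uncountably many values. But $y_3$ is a constant plus a difference of two payments, so the mechanism is not discretely priced. ∎

## 4 Worst-Case Efficiency Beyond Polymatroids

The loss exhibited in Theorem 2 can be small. We now show that in the worst case it is as large as it could be. In a *network*, each resource is a route, meaning a set of unit-capacity links, and $F$ consists of the vectors that respect the link capacities.

**Theorem 3.** *Let $N\ge2$ and $0<\epsilon<1/2$. There is a network with $m=O(N^3\log(N/\epsilon))$ links and $2^{O(N\log(N/\epsilon))}$ routes, and a distribution of linear utilities that is independent across agents, such that:*

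1. $\mathbb E[\mathrm{OPT}]\ge(1-\epsilon)N$;
2. *every discretely priced DSIC mechanism, and hence every probability distribution over such mechanisms, has expected welfare at most $1+\epsilon$.*

*The same holds for a combinatorial auction with $m$ items and monotone valuations taking values in $[0,1]$.*

The proof shows that any two given agents are rarely served together. This requires a form of the argument in Theorem 2 that survives when the mechanism withholds service from some types. We prove that form first.

### 4.1 A Robust Rigidity Lemma

Let $H=\{x\in\mathbb R^3:x_1+x_2+x_3=0,\ \|x\|_\infty<1\}$, with area measured in any two coordinates. The proof below uses self-correction and doubling, as in the study of approximately additive functions [22, 23]. It is essential that the constants do not depend on the number of thresholds.

**Lemma 2.** *There are absolute constants $w,\gamma_0\in(0,1)$ with the following property. Let $0<\gamma\le\gamma_0$, let $V\subseteq H$ be measurable with $|H\setminus V|\le\gamma$, and let $y:V\to\mathbb R^3$ satisfy $y_1+y_2+y_3=0$. Suppose that for each $i$ there are a measurable $E_i\subseteq\mathbb R$ with $|E_i|\le\gamma$ and a finite set $Z_i$ such that, for $x,x'\in V$ and $z\notin E_i$,*
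$$y_i(x)<z<y_i(x')\ \Longrightarrow\ x_i\le c\le x_i'\ \text{ for some }c\in Z_i. \tag{1}$$
*Then there are $x,x'\in V$ with $x_3\le-w$, $x_3'\ge w$ and $y_3(x')-y_3(x)\le O(\gamma)$.*

*Proof.* We will fix a small absolute constant $\alpha$, and then take $\gamma_0$ small in terms of $\alpha$.

*Cells.* Remove from $V$ the null set on which some $x_i\in Z_i$. Let $\Phi_i(z)=\int_0^z\mathbb 1\{z'\notin E_i\}\,dz'$. By (1), $\Phi_i(y_i(x))$ is a nondecreasing function of $x_i$ with finitely many values. So $(-1,1)$ splits into finitely many intervals, on each of which $y_i$ stays in its own level set of $\Phi_i$. These level sets are intervals of total length at most $\gamma$.

Split each of the intervals of $(-1,1)$ into at most $3/\alpha$ *cells* of length at most $\alpha$. On a cell, let $\phi_i$ be the left endpoint of the corresponding level set and let $g_i$ be its length. Then $g_i\le\gamma$, and $g_i$ summed over the cells is at most $3\gamma/\alpha$. On $V$ we have $\phi_i(x_i)\le y_i(x)\le\phi_i(x_i)+g_i(x_i)$, and therefore
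$$-\sum_ig_i(x_i)\le\sum_i\phi_i(x_i)\le0 .$$

For $0<h\le\alpha$, put $D_i^h(z)=\phi_i(z+h)-\phi_i(z)$. For $i\neq j$, consider the two points whose coordinates $(x_i,x_j)$ are $(z+h,z')$ and $(z,z'+h)$. They have the same remaining coordinate. If both lie in $V$ and all their $g$-values are at most $g$, then
$$|D_i^h(z)-D_j^h(z')|\le3g. \tag{2}$$

*Typical increments.* Let $g^*$ be the least nonnegative number such that $|\{g_i>g^*\}|\le\alpha$ for all $i$. Note that $g^*\le\gamma$.

Take $|z|\le1-2\sqrt\alpha$ and $|z'|\le\sqrt\alpha$, so that both points lie in $H$. The hypotheses of (2) with $g=g^*$ fail on area $O(\alpha)$. For some $z'$, they therefore fail on a set of $z$ of measure $O(\sqrt\alpha)$. Hence there is a number $\mu_i(h)$ with
$$|D_i^h(z)-\mu_i(h)|\le3g^*$$
for all $z\in(-1,1)$ outside a set of measure $O(\sqrt\alpha)$. Fix $\alpha$ small enough that this measure is at most $1/100$ and that the $O(\alpha)$ terms here and below are at most $1/100$. Call the remaining $z$ *typical*.

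Apply (2) to typical $z,z'\in[-\frac14,\frac14]$, and apply the identity $D_i^{2h}(z)=D_i^h(z)+D_i^h(z+h)$ at typical points. This gives
$$|\mu_i(h)-\mu_j(h)|\le9g^*,\qquad \mu_i(2h)+9g^*\le2\big(\mu_i(h)+9g^*\big), \tag{3}$$
the second for $2h\le\alpha$.

*A scale with small increments.* By the choice of $g^*$, for some $i$ the cells with $g_i\ge g^*$ have total length greater than $\alpha$. By averaging, one of them, say $\Delta$, has positive length and satisfies
$$g_i(\Delta)+|\{x\in H\setminus V:x_i\in\Delta\}|\le\frac{4\gamma}{\alpha^2}|\Delta|. \tag{4}$$
Let $h=|\Delta|/2$ and $j\ne i$. For $z$ in the open left half of $\Delta$, we have $D_i^h(z)=0$.

For each such $z$, both points in (2) lie in $H$ for a set of $z'$ of measure at least $1-\alpha$. Requiring $z'$ to be typical, and the $g$-values in the other two coordinates to be at most $g^*$, removes measure at most $1/100+3\alpha$. By (4), requiring both points to lie in $V$ removes measure $O(\gamma)$ on average over $z$. So (2) holds with $g=g_i(\Delta)$ for some such pair, and $\mu_j(h)\le6g_i(\Delta)$.

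Double $h$ until it reaches $h_0\in(\alpha/2,\alpha]$. By (3) and (4),
$$\mu_j(h_0)\le\frac{\alpha}{h}\cdot15g_i(\Delta)=O(\gamma).$$
The first part of (3) then gives $\mu_1(h_0)\le O(\gamma)$.

*Conclusion.* Put $w=\alpha/8$. The interval $[w-h_0,-w]$ has length at least $\alpha/4$. Choose $z$ in it, and $z'\in[-\frac14,\frac14]$ typical for $D_1^{h_0}$, so that both points in (2), with indices $3$ and $1$, lie in $V$. Taking $g=\gamma$ gives $D_3^{h_0}(z)\le O(\gamma)$. These two points have third coordinates $z\le-w$ and $z+h_0\ge w$, and $y_3$ increases between them by at most $D_3^{h_0}(z)+\gamma$. ∎

### 4.2 Two Agents Are Rarely Served Together

Let there be $L\ge2$ alternatives. A random *type* in $[0,1]^L$ has independent coordinates. Each coordinate is uniform on $(0,1)$ with probability $\pi$, and is $0$ otherwise.

Agent 1 has type $t$ and faces prices $p(s)\in[0,1]^L$. Agent 2 has an independent type $s$ and faces prices $q(t)\in[0,1]^L$. Agent 1 is *served* if $\max_a(t_a-p_a(s))>0$, and similarly for agent 2. Call $p$ and $q$ *compatible* if, for all $t,s$ at which both agents are served, some $a$ maximizes both $t_a-p_a(s)$ and $s_a-q_a(t)$.

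**Proposition 1.** *If $p,q$ are measurable and compatible and $q$ has countable range, then both agents are served with probability $O\big((\pi\log^3L)^{1/5}\big)$.*

*Proof.* Let the probability be $2\eta$, and let $\ell=\lceil\log_2L\rceil$. Suppose that
$$\eta^5\ge C_0\,\pi\ell^3 \tag{5}$$
for a sufficiently large absolute constant $C_0$. We derive a contradiction.

Replace $q(t)$ by the all-ones vector unless it belongs to a suitably large finite set. Also set $p_a(s)=1$ whenever $s_a=0$. Both changes preserve compatibility; for the second, note that a common maximizer has $s_a>0$. Now $q$ has finite range, and both agents are served with probability at least $\eta$.

**Step 1: A product set on which both agents are served.** For $z\ge0$ let
$$\Psi_s(z)=\pi\sum_a(1-p_a(s)-z)^+ .$$
This is the expected number of alternatives that give agent 1 surplus above $z$. Let $u=\max_a(t_a-p_a(s))^+$ and $R=\Psi_s(u)$. The function $\Psi_s$ is continuous, and strictly decreasing where it is positive. Independence and the union bound therefore give, for $r>0$,
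$$\Pr[R\ge r]\le e^{-r},\qquad\Pr[u>0,\ R<r]\le r. \tag{6}$$

Let $A$ contain each alternative independently with probability $\nu=\eta^2/800$, and let $R_A$ be the part of the sum $R$ indexed by $A$. Regard $A$ and the coordinates of $t,s$ outside $A$ as parameters. Define the outside surpluses
$$o_1(s)=\max_{d\notin A}(t_d-p_d(s)),\qquad o_2(t)=\max_{d\notin A}(s_d-q_d(t)),$$
and the sets
$$T=\{t_A:o_2(t)>0\},\qquad S=\Big\{s_A:o_1(s)>0,\ \frac{\nu\eta}{16}\le\pi\sum_{a\in A}(1-p_a(s)-o_1(s))^+\le\frac{\eta}{100}\Big\}.$$
Each of the following events has probability at most $\eta/8$.

- Both agents are served and their least common maximizer lies in $A$. This has probability at most $\nu$.
- $u>0$ and $R<\eta/8$, by (6).
- $R_A>\eta/100$, since $\mathbb ER_A=\nu\,\mathbb ER\le\nu$.
- $R\ge\eta/8$ and $R_A<\nu R/2$. Given $t,s$, the variance of $R_A$ is at most $\nu\pi R$. Chebyshev's inequality gives the bound $32\pi/(\nu\eta)$, and (5) applies.
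- $t_A\in T$, while $T$ has probability less than $\eta/8$ given the parameters.

If both agents are served and none of these events occurs, then $o_1(s)=u$, $s_A\in S$, and $\Pr[T]\ge\eta/8$. We can therefore fix the parameters so that $\Pr[T]\ge\eta/8$ and $\Pr[S]\ge\eta/8$.

From now on describe types by $\xi_a=1-t_a$ and $\zeta_a=1-s_a$, for $a\in A$. Put
$$X_a(\zeta)=1-p_a(s)-o_1(s),\qquad Y_a(\xi)=1-q_a(t)-o_2(t).$$
Treat all alternatives outside $A$ as one *outside option*. Relative to it, alternative $a$ gives the agents surpluses $X_a(\zeta)-\xi_a$ and $Y_a(\xi)-\zeta_a$.

Each $Y_a$ takes finitely many values, and $Y_a<1$ on $T$. For $\zeta\in S$ we have $X_a<1$, with $X_a<0$ if $\zeta_a=1$, and
$$\frac{\nu\eta}{16}\le\pi\sum_{a\in A}X_a(\zeta)^+\le\frac\eta{100}. \tag{7}$$
Both agents are served on $T\times S$, so compatibility gives:

**(A)** *On $T\times S$, an option that is strictly best for agent 1 is best for agent 2.*

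Call a value of $\xi_a$, or of a pair $(\xi_a,\xi_b)$, *$T$-solid* if the conditional probability of $T$ given this value is at least $\eta/16$. Define *$S$-solid* values in the same way. For $\zeta\in S$, the probability that $\xi_d\le X_d(\zeta)$ is $\pi X_d(\zeta)^+$. Since $6/100<1/16$, (7) gives:

**(B)** *Given a $T$-solid value or pair and any six types $\zeta\in S$, some $\xi\in T$ extends it and satisfies $\xi_d>X_d(\zeta)$ for these six types and all other $d\in A$.*

In particular, let $z$ be a $T$-solid value of $\xi_a$ and let $\zeta,\zeta'\in S$. By (A) and (B),
$$X_a(\zeta)<z<X_a(\zeta')\ \Longrightarrow\ \zeta'_a\le Y_a(\xi)\le\zeta_a\ \text{ for some }\xi\in T. \tag{8}$$

**Step 2: Many alternatives with similar thresholds.** For $z>0$ let
$$G_a(z)=\sup\{\zeta_a:\zeta\in S,\ X_a(\zeta)>z\},$$
with $\sup\emptyset=0$. This function is nonincreasing. For $\zeta\in S$, the definition and (8) give
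$$\zeta_a>G_a(z)\Rightarrow X_a(\zeta)\le z;\qquad \zeta_a<G_a(z)\text{ and }z\text{ is }T\text{-solid}\Rightarrow X_a(\zeta)\ge z. \tag{9}$$
Moreover, $\Pr[\zeta\in S,\ X_a(\zeta)>z]\le\pi G_a(z)$. Integrating the lower bound in (7) over $S$ yields
$$\sum_{a\in A}\int_0^1G_a(z)\,dz=\Omega(\eta^4/\pi^2).$$

Let $m_a$ be the maximum of $\rho\,G_a(\rho)$ over $\rho\in\{\frac12,\frac14,\dots\}$. Then $\int_0^1G_a\le1/L+\ell m_a$. By (5), the alternatives with $m_a\ge1/L$ satisfy $\sum m_a=\Omega(\eta^4/(\pi^2\ell))$.

For each of them, take a maximizing $\rho$ and the power of two $\sigma$ with $\sigma\le G_a(\rho)<2\sigma$. Each of $\rho,\sigma$ has $O(\ell)$ possible values. By maximality,
$$G_a(\rho/4)<8\sigma,\qquad G_a(4\rho)<\sigma/2. \tag{10}$$
Let $Q=\lceil44/w\rceil$, with $w$ from Lemma 2, and divide $[\rho/4,\rho/2]$ into $Q$ equal closed intervals. On one of them, $I$, the function $G_a$ varies by at most $8\sigma/Q$. So for some multiple $\kappa$ of $\sigma/Q$, with $\sigma\le\kappa\le\min(8\sigma,1)$,
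$$\kappa\le G_a(z)\le\kappa+9\sigma/Q\qquad(z\in I). \tag{11}$$
There are $O(\ell^2)$ possible tuples $(\rho,\sigma,I,\kappa)$, and $m_a<2\rho\sigma$. Hence some set $B$ of alternatives shares one tuple and satisfies
$$\Lambda:=\pi|B|\rho\sigma=\Omega\big(\eta^4/(\pi\ell^3)\big).$$
By (5), $\eta\Lambda=\Omega(C_0)$.

**Step 3: Two alternatives for which almost all values are solid.** Let $U_1=(0,\min(4\rho,1))$ and $U_2=(0,\min(10\sigma,1))$. Write $\theta=\Pr[T]$ and
$$\Pr[T\mid\xi_a]=\theta+f_a,\qquad\Pr[T\mid\xi_a,\xi_b]=\theta+f_a+f_b+f_{ab}.$$
The functions $f_a$ and $f_{ab}$ are orthogonal components of the indicator of $T$ (the Hoeffding decomposition [24]). Thus
$$\sum_a\mathbb Ef_a^2+\sum_{a<b}\mathbb Ef_{ab}^2\le\theta.$$

Choose distinct $a,b\in B$ uniformly, and choose their values uniformly in $U_1$. As $\pi|B||U_1|\ge\Lambda$, the average of $f_a^2$ is at most $\theta/\Lambda$, and the average of $f_{ab}^2$ is at most $4\theta/\Lambda^2$. A non-solid value or pair has conditional probability below $\theta/2$. By Chebyshev's inequality, this occurs with probability $O(1/(\theta\Lambda))$. The same argument applies to $S$ and $U_2$.

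We can therefore fix $a\ne b$ in $B$ and $\gamma=O(1/C_0)$ such that, for these two alternatives:

- all but a $\gamma$ fraction of the values in $U_1$, and of the pairs in $U_1^2$, are $T$-solid;
- all but a $\gamma$ fraction of the values in $U_2$, and of the pairs in $U_2^2$, are $S$-solid.

Since $C_0$ is large, $\gamma$ is as small as needed in terms of $Q$ and $\gamma_0$.

**Step 4: Agent 1's price difference barely moves.** For each $S$-solid pair $(\zeta_a,\zeta_b)\in(\sigma/2,\sigma)^2$, choose one extension $\zeta\in S$. Apply (9) and (10) at $4\rho$, and apply (9) at a $T$-solid value in $(\rho/2,\rho)$. This gives
$$\rho/2<X_a(\zeta),X_b(\zeta)\le|U_1|. \tag{12}$$
Define
$$x=\frac4\sigma\Big(\frac{3\sigma}4-\zeta_a,\ \ \zeta_b-\frac{3\sigma}4,\ \ \zeta_a-\zeta_b\Big),\qquad y(x)=\frac1\rho\big(X_a,\ -X_b,\ X_b-X_a\big).$$
Let $V$ be the set of resulting points $x$ that lie in $H$. Then $|H\setminus V|=O(\gamma)$.

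For $i=1,2$, condition (1) follows from (8). The exceptional set is the rescaled set of non-solid values in $U_1$, and has measure at most $4\gamma$.

For $i=3$, suppose $y_3(x)<z<y_3(x')$, with corresponding types $\zeta,\zeta'$. By (12), $\rho|z|<|U_1|-\rho/2$. So the pairs in $U_1^2$ with
$$\xi_b-\xi_a=\rho z,\qquad\min(\xi_a,\xi_b)<\rho/2$$
form a segment whose projection on either axis has length $\rho/2$. By Fubini's theorem, this segment contains a $T$-solid pair for all such $z$ outside a set of measure $32\gamma$.

Extend that pair to $\xi$ using (B). By (12), at least one of $a,b$ beats the outside option at both $\zeta$ and $\zeta'$. Hence $a$ is strictly best for agent 1 at $\zeta$, and $b$ is strictly best at $\zeta'$. By (A),
$$\zeta_a-\zeta_b\le Y_a(\xi)-Y_b(\xi)\le\zeta'_a-\zeta'_b.$$
The middle term takes finitely many values, so (1) holds.

Lemma 2 now supplies $x,x'$, with types $\zeta,\zeta'\in S$ satisfying (12), such that
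$$\zeta_a-\zeta_b\le-\frac{w\sigma}4,\qquad\zeta'_a-\zeta'_b\ge\frac{w\sigma}4,\qquad y_3(x')-y_3(x)\le O(\gamma). \tag{13}$$

**Step 5: Agent 1's price difference must move.** Let $I'$ be the open left half of $I$, and let $(\xi_a,\xi_b)\in I'\times I'$ be any $T$-solid pair. We use four further types to locate $Y_a$ and $Y_b$.

Since $\pi<\eta/16$, every $S$-solid value of $\zeta_a$ extends to a type in $S$ with $\zeta_b=1$. At such a type, $X_b<0$. Choose two of these types.

- The first has $\zeta_a\in(\kappa-\sigma/Q,\kappa)$. By (11) and (9), applied at a $T$-solid value in the right half of $I$, it has $X_a>\xi_a$.
- The second has $\zeta_a\in(\kappa+9\sigma/Q,\kappa+10\sigma/Q)$. By (11) and (9), applied at the left endpoint of $I$, it has $X_a<\xi_a$. We omit this type if $\kappa+10\sigma/Q>1$.

Choose two types for $b$ symmetrically. Apply (B) to these types together with $\zeta$ and $\zeta'$, obtaining $\xi\in T$. For agent 1, $a$ is strictly best at the first type, and the outside option is strictly best at the second. By (A),
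$$\kappa-\sigma/Q<Y_a(\xi)<\kappa+10\sigma/Q.$$
If the second type was omitted, the upper bound follows from $Y_a<1$. The same bounds hold for $Y_b(\xi)$, so
$$|Y_a(\xi)-Y_b(\xi)|<11\sigma/Q\le w\sigma/4.$$

By (13), agent 2 strictly prefers $a$ to $b$ at $\zeta$, and $b$ to $a$ at $\zeta'$. By (12) and (B), agent 1 prefers both $a$ and $b$ to all other options at these two types. By (A), her preference between them cannot be strictly opposed to agent 2's. Therefore
$$\rho\,y_3(x)\le\xi_b-\xi_a\le\rho\,y_3(x').$$

This holds for every $T$-solid pair in $I'\times I'$. For small $\gamma$, some such pair has $\xi_b-\xi_a>|I'|/2$, and another has $\xi_b-\xi_a<-|I'|/2$. Hence
$$y_3(x')-y_3(x)\ge|I'|/\rho=1/(8Q).$$
This contradicts (13) when $C_0$ is large. ∎

### 4.3 Efficiency Analysis

*Proof of Theorem 3.* For a small absolute constant $c$, set
$$\pi=c(\epsilon/N)^{20},\qquad L=\big\lceil(2/\epsilon)(2/(\pi\epsilon))^N\big\rceil.$$
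Then $\log L=O(N\log(1/\pi))$. Choosing $c$ small makes $\binom N2$ times the bound in Proposition 1 at most $\epsilon$.

*The network.* We use the random partitions of [12], with sparse values similar to those in [25]. For each $a\in[L]$, assign each of $m$ links to a uniformly random agent. Let route $(n,a)$ consist of the links assigned to $n$.

Two routes with different alternatives are disjoint with probability at most $e^{-m/N^2}$. For $m>2N^2\ln(NL)$, we can therefore fix the partitions so that all such pairs intersect. Routes with the same alternative are disjoint.

Each agent $n$ draws an independent type $t$ as in Sect. 4.2. She has value $t_a$ per unit of route $(n,a)$, and no value for the other agents' routes. Say that her bundle *covers* $a$ if it includes route $(n,a)$. Her utility is the largest $t_a$ that she covers, or zero if she covers none. Reading links as items gives the combinatorial auction. In both settings, two agents cannot cover different alternatives.

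With probability at least $1-e^{-2/\epsilon}\ge1-\epsilon/2$, some alternative has value at least $1-\epsilon/2$ for all agents. This proves part 1.

*The menus.* Consider a discretely priced DSIC mechanism, restricted to these types. Fix an agent and the others' reports, and subtract the lowest price in her menu from all its prices. Let $p_a$ be the least resulting price of a bundle that covers $a$, capped at $1$. Set $p_a=1$ if there is no such bundle.

Her payoff, minus the payoff of the zero type, equals $\max_a(t_a-p_a)^+$. Taking $t=e_a$ shows that $p_a$ is measurable in the others' reports, and $p_a$ has countably many possible values.

If this maximum is positive, she is served, and her bundle covers a maximizing alternative. If it is zero, she receives positive value only when $t_a=p_a>0$ for some $a$, which has probability zero. The welfare is thus almost surely at most the number $k$ of served agents.

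Fix the types of all but two agents. The price maps of these two are compatible, so Proposition 1 applies to them. Since $k\le1+\binom k2$, the expected welfare is at most $1+\epsilon$. ∎

The bound is attained by a trivial mechanism.

**Proposition 2.** *For every capacity region and every $\delta>0$, some quantized DSIC mechanism always obtains welfare at least $\mathrm{OPT}/N-\delta$. The same holds for combinatorial auctions with bounded valuations.*

*Proof.* Each agent names her favorite feasible bundle and reports its value, rounded down to a multiple of $\delta$. The highest report wins, with ties broken by index. The winner receives her bundle and pays the lowest report with which she would have won. Each agent is thereby offered any bundle at a price she cannot affect, and the truthful message accepts exactly when her best value reaches that price. The largest individual value is at least $\mathrm{OPT}/N$. ∎

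Theorem 3 also has a finite-precision form.

**Corollary 1.** *In the instance of Theorem 3, round all values up to multiples of $2^{-b}$. A deterministic, ex post incentive compatible protocol for these finite type spaces with expected welfare at least $1+2\epsilon$ uses at least $b/4-O(N\log(N/\epsilon))$ bits in the worst case.*

*Proof.* Let $\delta=2^{-b}$, and suppose the protocol has $P$ possible payments. The prices $p_a$ lie in a set $D$ of size at most $P^2+1$ that contains $0$. Call an unrounded type *generic* if no nonzero coordinate, and no difference of two nonzero coordinates, is within $\delta$ of $D-D$. A type fails to be generic with probability $O(L^2P^4\delta)$.

For a generic type, rounding changes neither whether the agent is served nor her best alternative if she is. If she is not served, she receives value zero.

Fix the rounded types of all but two agents. Define price maps on the unrounded types of these two by using the protocol's prices when the opponent is generic, and the all-ones vector otherwise. These maps are compatible. The preceding proof then bounds the expected welfare by $1+\epsilon+O(N^2L^2P^4\delta)$.

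Thus $\log_2P\ge b/4-O(N\log(N/\epsilon))$. Each transcript determines at most $N$ payments, which gives the claim. ∎

Without incentive constraints, $L$ bits per agent give expected welfare at least $(1-\epsilon)N$ for every $b$. Each agent simply lists the alternatives that she values at $1-\epsilon/2$ or more.

### 4.4 Discussion

Indivisibility is essential to these results. With divisible resources, small disagreements between the agents' choices can be absorbed by spare capacity. The next construction combines regularized VCG (see, e.g., [26]) with a reduced supply (as in [27]).

**Theorem 4.** *Let $\mathcal P\subseteq\mathbb R_+^K$ be compact, convex and down-closed, with nonempty interior. Let allocations satisfy $\sum_nx_n\in\mathcal P$, and let utilities be concave and $1$-Lipschitz with $u_n(0)=0$. For every $\epsilon>0$, some quantized DSIC mechanism has loss at most $\epsilon$.*

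*Proof.* Constants here may depend on $N$ and $\mathcal P$. For small $\lambda>0$, let $\mathcal X$ be the set of allocations with $\sum_nx_n\in(1-\lambda)\mathcal P$. Let $x^*$ maximize
$$W(x)=\sum_nu_n(x_n)-\lambda\|x\|^2$$
on $\mathcal X$. Then $W(x^*)-W(x)\ge\lambda\|x-x^*\|^2$ on $\mathcal X$. Fix a finite $\delta$-dense subset $\mathcal X'\subseteq\mathcal X$.

Agent $n$ reports her values $\hat u_n$ on $\mathcal X'$, rounded to multiples of $\delta$. The others' reports define a menu for her, in which option $x\in\mathcal X'$ gives her $x_n$ at price
$$\max_{\mathcal X'}W_{-n}-W_{-n}(x),\qquad W_{-n}(x)=\sum_{j\ne n}\hat u_j(x_j)-\lambda\|x\|^2.$$
Only finitely many menus are possible. Her message also lists her favorite option from each of them, and she receives the listed option from the menu that occurs. Only messages generated by some utility are allowed. The mechanism is quantized and DSIC.

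Each agent's chosen option is within $O(\delta)$ of maximizing $W$, and hence within distance $O(\sqrt{\delta/\lambda})$ of $x^*$. The region $\mathcal P$ contains $r\mathbf 1$ for some $r>0$. For $\delta$ a small enough multiple of $\lambda^3$, the total allocation is therefore at most $\sum_nx_n^*+\lambda r\mathbf 1$, which lies in $\mathcal P$. The reduced supply, the regularizer and the deviation from $x^*$ each cost $O(\lambda)$ in welfare. ∎

Apply Theorem 4, after rescaling the utilities, to the convex hull of the region in Theorem 3. Its fractional allocations can be realized as lotteries. This gives a nearly efficient finite-message mechanism that is truthful in expectation. So Theorem 3 cannot be extended to that weaker notion, and it separates the two notions of randomized truthfulness by a factor approaching $N$.

In terms of the number of items, Theorem 3 gives an approximation ratio of $\Omega((m/\log m)^{1/3})$ for discretely priced, universally truthful combinatorial auctions. The universally truthful mechanism of [28] has ratio $O(\sqrt m)$. Our bound is tight in $N$, but we do not claim that it is tight in $m$.

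## 5 Conclusion

We studied exact dominant strategies under finite communication. For indivisible units and separable concave utilities over several resources, deterministic mechanisms approach full efficiency precisely in polymatroid environments. In general networks and combinatorial auctions with real values, no finite amount of communication improves on the worst-case guarantee of serving one agent, even with randomization over DSIC mechanisms. Natural next questions are the optimal dependence on the number of items, and the corresponding characterization for other utility classes, including agents who each value a single resource.
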